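\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\F}{\mathbb{F}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}

\title{Conditional optimality of the $\sqrt{\kappa}$ rate among parallel methods for bound-constrained quadratic optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper concerns the number of successive steps needed to minimize a strictly convex quadratic function subject to bounds, when each step may solve polynomially many systems of linear equations in parallel. One step suffices if the active set is known. Otherwise $\mathcal O(\sqrt\kappa\log(\kappa/\epsilon))$ steps suffice, where $\kappa$ bounds the condition number of the Hessian and $\epsilon$ is the accuracy. We prove that every Boolean circuit of size $S$ and depth $D$ can be encoded as such a problem, with dimension quasi-polynomial in $S$, with $\sqrt\kappa=\mathcal O(D\log^2S)$ and with $\epsilon=\Theta(\kappa^{-1/2})$. It follows that no method with quasi-polynomial work has parallel time $\kappa^{1/2-\delta}$, up to polylogarithmic factors, unless every problem in $\mathsf P$ has circuits of quasi-polynomial size whose depth is an arbitrarily small power of the input length. Under the same proviso, the rate per digit cannot be improved by a power of $\kappa$ after an initial phase of length polynomial in $\kappa$. The exponent $1/2$ is then also required for classifying 51 percent of the constraints correctly as active or inactive. The results hold for explicitly given data and under strict complementarity.

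\medskip\noindent
\textbf{Keywords:} bound-constrained optimization, interior-point methods, active-set estimation, condition number, parallel complexity.
\end{abstract}

\section{Introduction}\label{sec:intro}
We consider bound-constrained quadratic optimization problems of the form
\begin{equation}\tag{P}\label{eq:P}
\begin{array}{cl}
\textrm{minimize} & \frac12x^THx+c^Tx\\
\textrm{subject to} & x\ge0,
\end{array}
\end{equation}
where $H\in\mathbb Q^{n\times n}$ is symmetric, $\kappa^{-1}I\preceq H\preceq I$ and $c\in\mathbb Q^n$. Problems with both lower and upper bounds are treated in Appendix~\ref{app:gen}.

Methods for (\ref{eq:P}) differ in how much linear algebra they perform at each iteration. The accelerated projected-gradient method solves no systems of equations, and needs $\mathcal O(\sqrt\kappa)$ iterations per digit of accuracy \cite{Nes04}. Projected-Newton methods, e.g., \cite{Ber82}, active-set methods, e.g., \cite{HIK02}, and interior-point methods, e.g., \cite{MA89}, solve a new system at each iteration. Ek and Forsgren \cite{EF21} study the trade-off between the two kinds of steps within an interior-point method. They show that, close to a strictly complementary solution, the Newton step is well approximated by diagonal formulas for the active variables and a reduced system for the inactive ones. In their experiments a main obstacle is the estimation of these two sets further from the solution. They also suggest running approximate and direct solvers in parallel.

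This raises the question of how much direct solvers can achieve. Suppose that any polynomial number of full or reduced systems may be solved at each iteration, and that their solutions may be used to estimate the active set. Without bounds, one iteration is then enough, whatever the value of $\kappa$. We ask whether, with bounds, the number of iterations can be brought below $\sqrt\kappa$ without introducing a power of $n$.

The known lower bounds do not answer this. Those for first-order methods, sequential \cite{NY83} or parallel \cite{Nem94,DG20}, hide the objective function behind an oracle, and the classical quadratic examples are solved by a single factorization. Those for interior-point methods, e.g., \cite{TY96,AGV22}, concern iterates that stay near a central path. Linear programming is $\mathsf P$-hard \cite{DLR79}, also approximately \cite{Ser91}, and approximation remains hard when the polytope may be preprocessed \cite{KRR16}. These results apply to all methods, but they do not determine the dependence on a condition number.

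We show that the answer is negative, under the assumption that some problem in $\mathsf P$ resists parallelization in a weak sense, see Assumption~\ref{ass1}. Some assumption is unavoidable at present, since an unconditional result would separate $\mathsf P$ from $\mathsf{NC}$. The main step is the unconditional Theorem~\ref{thm:main}, which encodes an arbitrary circuit of size $S$ and depth $D$ as a problem (\ref{eq:P}) with $\sqrt\kappa=\mathcal O(D\log^2S)$. Theorem~\ref{thm:lower} then shows, under the assumption, that the exponent $1/2$ is optimal for solving (\ref{eq:P}), for the rate per digit, and for estimating the active set slightly better than a random guess. We are not aware of an earlier lower bound that matches the accelerated rate for explicitly given quadratic problems. The dimension in the encoding is quasi-polynomial in $S$. The results therefore do not restrict iteration bounds that contain a power of $n$, such as $\sqrt n$ in \cite{MA89} or $n^{1/3}$ for M-matrices in \cite{Vla25}.

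Several ideas are borrowed. Tight parallel lower bounds by simulation go back to Condon \cite{Con94}. Harrow, Hassidim and Lloyd \cite{HHL09} encode a quantum circuit in a system of linear equations whose condition number is proportional to its length, and iterate the encoding to exclude a better exponent. Section~\ref{sec:lower} uses the same scheme. Lemma~\ref{lem:sweep} is modeled on the sum-check protocols of \cite{LFKN92,GKR15}, read backwards, and the reflection in Lemma~\ref{lem:unhash} is inspired by Grover's algorithm \cite{Gro96}. The new difficulty is that a matching bound on $\kappa$ leaves almost no room for amplification. Every stage of our simulation is nonexpansive in the Euclidean norm, and yet it loses almost none of the signal.

Section~\ref{sec:back} gives the model of computation, the assumption and the known upper bound. Section~\ref{sec:enc} contains the encoding of circuits, Section~\ref{sec:lower} the lower bounds, and Section~\ref{sec:conc} some concluding remarks.

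\section{Background}\label{sec:back}
The minimizer $x^*$ of (\ref{eq:P}) and its multipliers $\lambda^*$ form the unique solution of
\begin{equation}\label{eq:kkt}
Hx^*+c=\lambda^*,\qquad x^*\ge0,\qquad\lambda^*\ge0,\qquad x^{*T}\lambda^*=0 .
\end{equation}
Strict complementarity means that $x^*+\lambda^*>0$. All norms are 2-norms, $e$ is a vector of ones, $e_i$ is a unit vector, and $|z|$, $z_+$ and $z_-$ are the componentwise absolute value, positive part and negative part. A statement in brackets, such as $[t\neq0]$, equals $1$ if it is true and $0$ otherwise. Throughout, $\kappa$ is a power of $4$.

\begin{definition}[Active set, $\epsilon$-solution]
The active and inactive sets are $\cA=\{i:x_i^*=0\}$ and $\cI=\{i:x_i^*>0\}$. For $0<\epsilon\le1/2$, an $\epsilon$-solution is a vector $x$ such that $\|x-x^*\|\le\epsilon\|c\|$.
\end{definition}

Circuits are Boolean, with gates of fan-in at most two. The size, which includes the inputs, measures work, and the depth measures parallel time. A quantity is \emph{quasi-polynomial} in $N$ if it is at most $2^{(\log N)^{\mathcal O(1)}}$.

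\begin{definition}[Method]\label{def:method}
Let $N$ be the sum of $\kappa$, $\log(1/\epsilon)$ and the number of bits in $(H,c)$. A method is a family of circuits with input $(H,c)$, one for each choice of $n$, $\kappa$, $\epsilon$ and the bit length, whose size is quasi-polynomial in $N$.
\end{definition}

\begin{assumption}[Limited parallelism]\label{ass1}
There are a language in $\mathsf P$ and a constant $\delta_0>0$ such that the language, on inputs of length $L$, is not decided by circuits of size quasi-polynomial in $L$ and depth $\mathcal O(L^{\delta_0})$.
\end{assumption}

This is a strengthened form of the conjecture $\mathsf P\ne\mathsf{NC}$, see \cite{GHR95}. The value of $\delta_0$ is immaterial. The following two results are well known. The first shows that a direct solve costs only polylogarithmic depth, and the second is the upper bound that we will match.

\begin{lemma}\label{lem:nc}
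Sums, products, comparisons, matrix products and inverses of rational data with $N$ bits in total can be computed by circuits of size $N^{\mathcal O(1)}$ and depth $(\log N)^{\mathcal O(1)}$.
\end{lemma}
\begin{proof}
See \cite{Csa76,BCP83}.
\end{proof}

\begin{lemma}\label{lem:upper}
There is a method of size $N^{\mathcal O(1)}$ and depth $\sqrt\kappa\log(1/\epsilon)(\log N)^{\mathcal O(1)}$ that computes $x^*$ and $\lambda^*$ within distance $\epsilon\|c\|$.
\end{lemma}
\begin{proof}
We use the Peaceman--Rachford iteration \cite{LM79}, for which rounding is easy to handle. Let $\sigma=\kappa^{-1/2}$ and $z^*=x^*-\lambda^*/\sigma$, so that $x^*=z^*_+$ and $\lambda^*=\sigma z^*_-$. By (\ref{eq:kkt}), $z^*$ is a fixed point of
\[
z\mapsto(\sigma I+H)^{-1}\big((\sigma I-H)|z|-2c\big).
\]
This map is a contraction with factor $(1-\sigma)/(1+\sigma)$, and hence $\|z^*\|\le2\kappa\|c\|$. Starting from $z=0$, it suffices to take $\mathcal O(\sqrt\kappa\log(\kappa/\epsilon))$ steps, each with rounding error at most $\sigma\epsilon\|c\|/2$. The result follows from Lemma~\ref{lem:nc}.
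\end{proof}

\section{Encoding of circuits}\label{sec:enc}
The iteration in Lemma~\ref{lem:upper} alternates between absolute values and affine maps of norm at most one. We show that such an alternation can carry out an arbitrary computation. The first subsection gives two elementary steps. The second combines them into a simulation of a circuit, and turns the simulation into a problem of the form (\ref{eq:P}).

\begin{definition}[Network]
A network of depth $k$ is a map
$\Phi_k\circ|\cdot|\circ\Phi_{k-1}\circ\dots\circ|\cdot|\circ\Phi_0$, where each $\Phi_j$ is an affine map between Euclidean spaces whose linear part has norm at most one.
\end{definition}

Networks are nonexpansive. Thus, when networks are composed, both their depths and their errors add.

\begin{definition}[Encoding of a function]
For finite sets $R$ and $V$ and a function $g:R\to V$, let
\[
\psi[g]=|R|^{-1/2}\sum_{r\in R}e_{(r,g(r))}\in\R^{R\times V}.
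\]
We call $r$ the seed and $g(r)$ the value.
\end{definition}

The state of the circuit will be stored as the unit vector $\psi[g]$, where the seed describes a linear hash function and the value is the hash of the state. Fix an even integer $b\ge2$, let $q=2^b$, and identify the field $\F=\F_q$ with $\F_2^b$. Let $\Tr:\F\to\F_2$ be the trace and let $\chi(t)=(-1)^{\Tr t}$. Then $\sum_{t\in\F}\chi(t\tau)=q[\tau=0]$, so the \emph{Fourier transform}
\[
e_v\mapsto q^{-k/2}\sum_{w\in\F^k}\chi(v\cdot w)e_w,\qquad v\in\F^k,
\]
is symmetric and orthogonal. All sets of seeds and values below have the form $\F^k$, $k\geq0$. To \emph{append} an index $w\in\F^k$ to a vector is to apply the isometry $e_r\mapsto q^{-k/2}\sum_we_{(r,w)}$, and to \emph{drop} it is to apply the transpose. Since $b$ is even, these maps have dyadic rational entries.

\subsection{Elementary steps}
The first step replaces the value by any function of the value, the seed and a new seed.

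\begin{lemma}\label{lem:map}
For every $\pi:R\times R'\times V\to V'$ there is a network of depth one, without constant terms, that maps $\psi[g]$ to $\psi[g']$ for all $g:R\to V$, where $g'(r,r')=\pi(r,r',g(r))$.
\end{lemma}
\begin{proof}
The linear map
\[
e_{(r,v)}\mapsto(|R'||V|)^{-1/2}\sum_{r'\in R',\,w\in V}\chi(v\cdot w)\,e_{(r,r',\pi(r,r',v),w)}
\]
is an isometry, by orthogonality of the characters. In the image of $\psi[g]$ each component receives at most one term, so the absolute value removes the signs $\chi(g(r)\cdot w)$. Dropping $w$ gives $\psi[g']$.
\end{proof}

The second step is the core of the construction. It recovers a matrix from its product with a random vector, with almost no loss of norm.

\begin{lemma}\label{lem:unhash}
For all $R$, $a$ and $p$ there is a network of depth $a$ with the following property. Let $G:R\to\F_2^{a\times p}$ be arbitrary, and define $g:R\times\F^a\to\F^p$ by $g(r,A)=A^TG(r)$. Then the network maps $\psi[g]$ to a vector within distance $5a/q$ of $\psi[G]$. Each absolute value occurs in a map $y\mapsto\theta e-|y-\theta e|$ with $\|\theta e\|=\sqrt q$, and there are no other constant terms.
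\end{lemma}
\begin{proof}
Let $\Omega$ be the set of all $\zeta=(r,A,B,Z)$ in $R\times\F^a\times\F^p\times\F^{a\times p}$, and let $\alpha=|\Omega|^{-1/2}$. Write $G=G(r)$, and let $G_l$ and $Z_l$ denote rows. For $i=0,\dots,a$, define the unit vector $\varphi_i\in\R^\Omega$ by
\[
\varphi_i(\zeta)=\alpha\,\chi\Big(A^TGB+\sum_{l\le i}Z_l\cdot G_l\Big).
\]
We obtain $\varphi_0$ from $\psi[g]$ by taking the Fourier transform in the value and appending $Z$. The phase in $\varphi_a$ is the entrywise inner product of $Z+AB^T$ and $G$. Hence we obtain $\psi[G]$ from $\varphi_a$ by renaming $Z+AB^T$ as $Z$, dropping $A$ and $B$, taking the Fourier transform in $Z$ and deleting the components outside $R\times\F_2^{a\times p}$. It remains to give a network of depth one, independent of $G$, that maps $\varphi_{i-1}$ to within $5/q$ of $\varphi_i$.

Let $z\in\F_2^p$ be the componentwise trace of $Z_i$, and let $\gamma=\gamma(\zeta)=G_i\cdot z\in\F_2$. Since $G_i$ has entries in $\F_2$, we have $\gamma=\Tr(Z_i\cdot G_i)$, that is,
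\begin{equation}\label{eq:kick}
\varphi_i(\zeta)=(-1)^{\gamma(\zeta)}\varphi_{i-1}(\zeta).
\end{equation}
For $t,u,v\in\F$ with $t\ne0$, let
\[
\Pi_{tuv}(r,A,B,Z)=\big(r,\;tA+ue_i,\;B+(v/t)z,\;Z'\big),
\]
where $Z'$ is $Z$ with its first $i-1$ rows multiplied by $t$. This map leaves $r$ and $Z_i$ unchanged. It is therefore a permutation of $\Omega$ that preserves $\gamma$. Define $E:\R^\Omega\to\R^{\Omega\times\F^3}$ by
$(E\varphi)(\zeta,t,u,v)=q^{-3/2}\varphi(\Pi_{tuv}\zeta)$ for $t\neq0$, and by zero for $t=0$. Then $E^TE=(1-1/q)I$. Expansion of the phase gives, for $t\ne0$,
\begin{equation}\label{eq:block}
(E\varphi_{i-1})(\zeta,t,u,v)=\alpha q^{-3/2}\chi\big(t\sigma_1+u\sigma_2+v\sigma_3+\gamma uv/t\big),
\end{equation}
where $\sigma_1=A^TGB+\sum_{l<i}Z_l\cdot G_l$, $\sigma_2=G_i\cdot B$ and $\sigma_3=A^TGz$.

Let $\mathcal F$ be the Fourier transform in $(t,u,v)$. For fixed $\zeta$, the component of $\mathcal FE\varphi_{i-1}$ at the frequency $(\sigma_1+\tau_1,\sigma_2+\tau_2,\sigma_3+\tau_3)$ is
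\[
\frac{\alpha}{q^3}\sum_{t\ne0,\,u,\,v}\chi(t\tau_1+u\tau_2+v\tau_3+\gamma uv/t)=
\begin{cases}
\alpha q^{-1}\big(q[\tau_1=0]-1\big)[\tau_2=\tau_3=0]&\text{if }\gamma=0,\\[2pt]
\alpha q^{-2}\big(q[\tau_1=\tau_2\tau_3]-1\big)&\text{if }\gamma=1.
\end{cases}
\]
In the second case we used that the sum over $u$ vanishes unless $v=t\tau_2$.

Let $\theta=\alpha/q$, so that $\|\theta e\|=\theta(|\Omega|q^3)^{1/2}=\sqrt q$. The map $\mathcal R(y)=\theta e-|y-\theta e|$ leaves the components that are at most $\theta$ unchanged, and reflects the others in $\theta$. If $\gamma=1$, it changes nothing in the block of $\zeta$. If $\gamma=0$, it changes only the component at $(\sigma_1,\sigma_2,\sigma_3)$, which equals $\alpha(1-1/q)$ and is lowered by $2\alpha(1-2/q)$. After a second application of $\mathcal F$, this change multiplies each of the entries (\ref{eq:block}) by $1-2(1-2/q)=-(1-4/q)$.

Now apply $-E^T$. It ignores the entries with $t=0$, and all entries that contribute to a given component have the same $\gamma$. Hence
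\[
\big(-E^T\mathcal F\,\mathcal R(\mathcal FE\varphi_{i-1})\big)(\zeta)=
\begin{cases}
(1-1/q)(1-4/q)\,\varphi_{i-1}(\zeta)&\text{if }\gamma(\zeta)=0,\\
-(1-1/q)\,\varphi_{i-1}(\zeta)&\text{if }\gamma(\zeta)=1.
\end{cases}
\]
By (\ref{eq:kick}), each component is that of $\varphi_i$ times a factor in $[1-5/q,1]$. The maps $E$, $\mathcal F$ and $\mathcal R$ do not depend on $G$, and the result follows.
\end{proof}

\subsection{Encoding of a full circuit}
The width of the networks above is exponential in the length of the seed, so the hash functions must have short descriptions. We use products of small random matrices, as in tensor-train random projections \cite{RR20}. Sums and tensor products of values are taken over $\F_2$.

\begin{definition}[Chain]
Let $\Sigma$ be a finite alphabet. A link is an $\F_2$-linear map $h:\F_2^b\otimes\F_2^\Sigma\to\F_2^b$, or equivalently a vector $A\in\F^a$ with $a=b|\Sigma|$. A chain is a sequence $\bh=(h_1,\dots,h_m)$ of links. It acts on words by $\bh(\emptyset)=e_1$ and
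\[
\bh(i_1\cdots i_\nu)=h_\nu\big(\bh(i_1\cdots i_{\nu-1})\otimes e_{i_\nu}\big).
\]
For $s:\Sigma^m\to\F_2$, let $\bh\cdot s=\sum_is(i)\bh(i)$. For $\Sigma=\{0,1\}$, let $g_s(\bh,\bh')=(\bh\cdot s,\bh'\cdot s)$, where the seed ranges over all pairs of chains.
\end{definition}

A \emph{quadratic map} sends $s:\{0,1\}^m\to\F_2$ to $s^+$, where $s^+(k)=\sum_{i,j}Q_{ijk}s(i)s(j)$ for fixed $Q_{ijk}\in\F_2$.

\begin{lemma}\label{lem:sweep}
For every quadratic map there is a network of depth $1+m(12b+1)$ and width $2^{\mathcal O(mb^2+b^5)}$ that, for all $s$, maps $\psi[g_s]$ to within $60mb/q$ of $\psi[g_{s^+}]$. It is a composition of networks from Lemmas~\ref{lem:map} and~\ref{lem:unhash}.
\end{lemma}
\begin{proof}
A word $w$ of length $m$ over $\{0,1\}^3$ consists of three binary words $w^1$, $w^2$ and $w^3$. Let $k=k(w)$ be $w^3$ in reverse order, and let $Q(w)=Q_{w^1w^2k}$. Let $\bh''$ be a chain over $\{0,1\}^3$, and let $\bar\bh$ and $\bar\bh'$ be two new chains over $\{0,1\}$. For $\nu=m,\dots,0$, define
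\begin{equation}\label{eq:Y}
Y_\nu=\sum s(i)s(j)Q(w)\;\bh(i_{\le\nu})\otimes\bh'(j_{\le\nu})\otimes\bh''(w_{\le\nu})\otimes
\big(\bar\bh(k_{\le m-\nu}),\bar\bh'(k_{\le m-\nu})\big).
\end{equation}
Here the subscripts denote prefixes, and the sum is over all $(i,j,w)$ such that $w^1$ agrees with $i$, and $w^2$ with $j$, in the last $m-\nu$ positions. The seed of $Y_\nu$ consists of the first $\nu$ links of $\bh,\bh',\bh''$ and the first $m-\nu$ links of $\bar\bh,\bar\bh'$. At the two ends,
\[
Y_m=(\bh\cdot s)\otimes(\bh'\cdot s)\otimes(\bh''\cdot Q)\otimes(e_1,e_1),\qquad
Y_0=e_1\otimes e_1\otimes e_1\otimes g_{s^+}(\bar\bh,\bar\bh').
\]
Since $Q$ is fixed, Lemma~\ref{lem:map} with the new seed $\bh''$ takes $\psi[g_s]$ to $\psi[Y_m]$.

Let $\nu\ge1$. Define $G_\nu$ by (\ref{eq:Y}), with $\bh(i_{\le\nu})$ replaced by $\bh(i_{\le\nu-1})\otimes e_{i_\nu}$, and likewise in the second and third factors. Then
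\[
Y_\nu=(h_\nu\otimes h'_\nu\otimes h''_\nu\otimes I)\,G_\nu,
\]
and $G_\nu$ does not depend on $h_\nu$, $h_\nu'$ or $h_\nu''$. Applying a link to one factor of a tensor is a product $A^TG$, where the rows of $G$ are indexed by that factor and the columns by the other factors. We may therefore remove the three links one at a time by Lemma~\ref{lem:unhash}, with $a=2b$, $2b$ and $8b$. This takes $\psi[Y_\nu]$ to within $60b/q$ of $\psi[G_\nu]$ in depth $12b$.

Next, let $\bar h$ and $\bar h'$ be the links with index $m-\nu+1$ in the new chains. Then $Y_{\nu-1}$ is the image of $G_\nu$ under the linear map
\begin{multline*}
(y\otimes e_\iota)\otimes(y'\otimes e_{\iota'})\otimes(y''\otimes e_{(\eta_1,\eta_2,\eta_3)})\otimes(\bar y,\bar y')\\
\mapsto[\eta_1=\iota,\ \eta_2=\iota']\;y\otimes y'\otimes y''\otimes
\big(\bar h(\bar y\otimes e_{\eta_3}),\bar h'(\bar y'\otimes e_{\eta_3})\big).
\end{multline*}
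Hence Lemma~\ref{lem:map}, with the new seed $(\bar h,\bar h')$, takes $\psi[G_\nu]$ to $\psi[Y_{\nu-1}]$. For $\nu=1$ we let the same step extract $g_{s^+}$ from $Y_0$. Summation over $\nu$ gives the depth and the error. The seeds have $\mathcal O(mb^2)$ bits and the values at most $64b^4$ bits. The index $Z$ in Lemma~\ref{lem:unhash} thus has at most $64b^5$ bits, which gives the width.
\end{proof}

\begin{proposition}\label{prop:net}
Let $\Gamma$ be a circuit with one output, size $S\ge2$ and depth $D\ge1$. Then there are an integer $T$ with $12\le T=\mathcal O(D\log^2S)$, rational matrices $W_\ell$ with $\|W_\ell\|\le1$, and a rational vector $d=(d_1,\dots,d_T)$, in which only $d_1$ depends on the input $\omega$ of $\Gamma$, such that the vectors
\begin{equation}\label{eq:rec}
y_1=d_1,\qquad y_\ell=W_\ell|y_{\ell-1}|+d_\ell,\quad\ell=2,\dots,T,
\end{equation}
satisfy the following for every $\omega$.
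\begin{enumerate}
\item[(i)] They have between $2^{38}$ and $2^{\mathcal O(\log^5S)}$ components in total, none of which is zero, and $\|d\|\le56T$.
\item[(ii)] The length $M$ of $y_T$ is at least 99 percent of the total, and $y_T=\xi M^{-1/2}e$. Here $\xi\ge1/4$ if $\Gamma(\omega)=1$, and $\xi\le-1/4$ if $\Gamma(\omega)=0$.
\item[(iii)] Each entry of $W_\ell$ and $d$ has $S^{\mathcal O(1)}$ bits, and each entry of $d_1$ is computed from $\omega$ by a circuit of size $S^{\mathcal O(1)}$ and depth $\mathcal O(\log S)$.
\end{enumerate}
\end{proposition}
\begin{proof}
Let $m=\lceil\log_2(S+1)\rceil$, and let $s:\{0,1\}^m\to\F_2$ store a value for each input and gate, together with the constant $1$. Initially $s$ holds $\omega$ and the constant, and is otherwise zero. Every gate is a polynomial of degree at most two over $\F_2$, and $s(i)=s(i)^2$. The simultaneous update of all gates is therefore a quadratic map. After $D$ such updates the output gate is correct. One further quadratic map sets $s(0\cdots0)=\Gamma(\omega)$ and all other entries to zero.

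Let $D'=D+1$, and let $b$ be the least positive even integer with $q=2^b\ge1000bmD'$. Then $10\le b=\mathcal O(\log S)$ and, by minimality, $q\le4000bmD'$. Let $d_1=\psi[g_s]\ge0$ for the initial $s$, and apply the $D'$ networks of Lemma~\ref{lem:sweep} to $|d_1|=d_1$. The result $\tilde\psi$ is within $60mbD'/q\le0.06$ of $\psi[g_s]$ for the final $s$. Let
\[
\xi=\tfrac12-\psi[0]^T\tilde\psi,\qquad y_T=\xi M^{-1/2}e,
\]
where $0$ is the zero function and $M$ is the least power of $4$ that is at least $100$ times the total length of the earlier layers. This is a recursion (\ref{eq:rec}) with $T=2+D'(1+m(12b+1))$. All its data are dyadic rationals with $(\log S)^{\mathcal O(1)}$ bits.

The number $\psi[0]^T\psi[g_s]$ is the fraction of seeds for which $g_s$ vanishes. It is $1$ if $\Gamma(\omega)=0$. If $\Gamma(\omega)=1$, it is at most the probability that $\bh(0\cdots0)=0$ for a random chain. This is at most $m/q\le0.001$, since a random link maps a nonzero vector to a uniformly distributed one. Hence $\xi$ is within $0.061$ of $\Gamma(\omega)-1/2$.

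Finally, add $3^{-\ell}/(16\sqrt M)$ to every component of $d_\ell$, for all $\ell$. By induction, every component of $y_\ell$ then has a denominator divisible by $3^\ell$ but not by $3^{\ell+1}$, and so is nonzero. The vector $y_T$ remains a multiple of $e$ and moves by at most $\sum_\ell3^{-\ell}/16\le1/32$. This proves (ii).

Each $d_\ell$ collects at most two constant terms of norm at most $\sqrt q$, besides the perturbation, so $\|d_\ell\|\le3\sqrt q$. Since $q\le334T$, it follows that $\|d\|\le3\sqrt{qT}\le56T$. The first layer has at least $2^{4b^2}$ components, and the upper bound in (i) follows from Lemma~\ref{lem:sweep}. An entry of $d_1$ is determined by whether $2b$ fixed parities of the initial $s$ have prescribed values, which gives (iii).
\end{proof}

The recursion (\ref{eq:rec}) is an absolute value equation, and such equations are linear complementarity problems \cite{MM06}. The matrix obtained in this way is in general not symmetric. The next lemma gives a symmetric one with the required condition number.

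\begin{lemma}\label{lem:qp}
Let $\kappa\ge64$, $\beta=2/\sqrt\kappa$ and $\rho=1-2\beta$. Suppose that $\|W\|\le\rho$ and $\hat y=W|\hat y|+\hat d$. For $x=(x',x'')$, define $H$ and $c$ by
\begin{equation}\label{eq:f}
\tfrac12x^THx+c^Tx+\tfrac1{16}\|\hat d\|^2=\tfrac1{16}\big\|x'-x''-W(x'+x'')-\hat d\big\|^2+\tfrac\beta4\,x'^Tx''.
\end{equation}
Then $\kappa^{-1}I\preceq H\preceq I$, $\|c\|\le\|\hat d\|/4$, $x^*=(\hat y_+,\hat y_-)$ and $\lambda^*=\frac\beta4(\hat y_-,\hat y_+)$.
\end{lemma}
\begin{proof}
Let $u=x'-x''$, $v=x'+x''$ and $r=u-Wv$. Then $\|u\|^2+\|v\|^2=2\|x\|^2$, $\|r\|\le2\|x\|$ and $c^Tx=-\hat d^Tr/8$, which bounds $\|c\|$. Moreover,
\[
8x^THx=\|r\|^2+\beta\big(\|v\|^2-\|u\|^2\big)\le(4+2\beta)\|x\|^2\le8\|x\|^2.
\]
Since $\rho+2\beta=1$, convexity of the square gives
\[
\|u\|^2\le\big(\rho\|v\|+\|r\|\big)^2\le\rho\|v\|^2+\|r\|^2/(2\beta).
\]
It follows that $\|x\|^2\le\|v\|^2+\|r\|^2/(4\beta)$ and that
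\[
8x^THx\ge\tfrac12\|r\|^2+2\beta^2\|v\|^2\ge2\beta^2\|x\|^2=8\kappa^{-1}\|x\|^2.
\]
At $(\hat y_+,\hat y_-)$ the norm on the right-hand side of (\ref{eq:f}) vanishes. The gradient there is thus $\frac\beta4(\hat y_-,\hat y_+)$, and (\ref{eq:kkt}) holds.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a circuit with one output, size $S\ge2$ and depth $D\ge1$. There is an integer $T$, with $12\le T=\mathcal O(D\log^2S)$, for which the following holds. Let $\kappa$ be any power of $4$ with $64\le\kappa\le4T^2$, and let
\begin{equation}\label{eq:eps}
\epsilon=\frac{\exp(-8T/\sqrt\kappa)}{128\,T}.
\end{equation}
Then there are a rational symmetric matrix $H$ of order $n$, with $2^{38}\le n\le2^{\mathcal O(\log^5S)}$ and $\kappa^{-1}I\preceq H\preceq I$, disjoint index sets $\cJ_0$ and $\cJ_1$ with $|\cJ_0|+|\cJ_1|\ge0.99n$, and rational vectors $c(\omega)$, such that for each input $\omega$ the problem (\ref{eq:P}) with $c=c(\omega)$ has these properties.
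\begin{enumerate}
\item[(i)] Strict complementarity holds, $\cJ_{\Gamma(\omega)}\subseteq\cI$ and $\cJ_{1-\Gamma(\omega)}\subseteq\cA$.
\item[(ii)] For $i\in\cJ_0\cup\cJ_1$ it holds that $x_i^*+\lambda_i^*\ge\epsilon\|c\|/\sqrt{\kappa n}$.
\item[(iii)] An $\epsilon$-solution $x$ satisfies $\sum_{i\in\cJ_1}x_i>\sum_{i\in\cJ_0}x_i$ if and only if $\Gamma(\omega)=1$.
\item[(iv)] Each entry of $H$ and $c$ has $S^{\mathcal O(1)}$ bits, and $c$ is computed from $\omega$ by a circuit of size $2^{\mathcal O(\log^5S)}$ and depth $(\log S)^{\mathcal O(1)}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Take the recursion of Proposition~\ref{prop:net}, and let $\beta$ and $\rho$ be as in Lemma~\ref{lem:qp}. Let $\hat y_\ell=\rho^\ell y_\ell$ and $\hat d_\ell=\rho^\ell d_\ell$. Let $W$ have the blocks $\rho W_\ell$ in the positions $(\ell,\ell-1)$ and zeros elsewhere. Then $\|W\|\le\rho$ and $\hat y=W|\hat y|+\hat d$. Define $H$ and $c$ by Lemma~\ref{lem:qp}, and let $\cJ_1$ and $\cJ_0$ be the indices of the last block in $x'$ and $x''$ respectively.

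Part (i) follows from the formulas for $x^*$ and $\lambda^*$, since $\hat y$ has no zero component and $\hat y_T$ has the sign of $\xi$. As $\beta\le1/4$, we have $\rho\ge\exp(-4\beta)$. Together with $\|c\|\le14T$ this gives
\begin{equation}\label{eq:small}
\epsilon\|c\|\le\rho^T/8.
\end{equation}
For $i\in\cJ_0\cup\cJ_1$ it holds that $x_i^*+\lambda_i^*\ge\frac\beta4\rho^T|\xi|M^{-1/2}\ge\rho^T/(8\sqrt{\kappa n})$, which proves (ii). The linear function $M^{-1/2}\big(\sum_{\cJ_1}x_i-\sum_{\cJ_0}x_i\big)$ has norm $\sqrt2$ and takes the value $\rho^T\xi$ at $x^*$. By (\ref{eq:small}), its value at an $\epsilon$-solution differs from this by less than $\rho^T/4$, which proves (iii). Part (iv) follows from Proposition~\ref{prop:net}(iii) and Lemma~\ref{lem:nc}, since $c$ is a fixed affine function of $d_1$.
\end{proof}

The choice $T^2\le\kappa\le4T^2$ gives $\sqrt\kappa=\mathcal O(D\log^2S)$ and $\epsilon=\Theta(\kappa^{-1/2})$. For every admissible $\kappa$ it holds that $\sqrt\kappa\log(1/\epsilon)=\mathcal O(D\log^3S)$. The method of Lemma~\ref{lem:upper} thus evaluates the encoded circuit in its original depth, up to a factor $(\log S)^{\mathcal O(1)}$.

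\section{Lower bounds}\label{sec:lower}
A method that improves on Lemma~\ref{lem:upper} by a power of $\kappa$ would make every deep circuit shallower. The improvement could then be applied to the resulting circuit, and so on. This is why a weak assumption gives the exact exponent.

\begin{theorem}\label{thm:lower}
Under Assumption~\ref{ass1}, there are no constants $0<\delta<1/2$ and $p\ge1$ for which a method, in the sense of Definition~\ref{def:method}, does any of the following on all problems (\ref{eq:P}) that satisfy strict complementarity.
\begin{enumerate}
\item[(a)] It computes an $\epsilon$-solution in depth $\mathcal O\big(\kappa^{1/2-\delta}\log^p(N/\epsilon)\big)$.
\item[(b)] It computes an $\epsilon$-solution in depth $\mathcal O\big((\kappa^p+\kappa^{1/2-\delta}\log(1/\epsilon))\log^pN\big)$.
\item[(c)] It labels each index as active or inactive in depth $\mathcal O\big(\kappa^{1/2-\delta}\log^pN\big)$, and at least $0.51n$ labels are correct whenever $x_i^*+\lambda_i^*\ge\|c\|/(\kappa n)$ for at least $0.99n$ indices.
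\end{enumerate}
\end{theorem}
\begin{proof}
Suppose that such a method exists. We first show that there is a constant $0<\eta<1$ for which every circuit $\Gamma$ with one output, size $S$ and depth $D$ is equivalent to a circuit of
\begin{equation}\label{eq:speed}
\text{size }\ 2^{(\log S)^{\mathcal O(1)}}\qquad\text{and depth }\ D^{1-\eta}(\log S)^{\mathcal O(1)}.
\end{equation}
The new circuit computes $c(\omega)$ as in Theorem~\ref{thm:main}, runs the method on $(H,c(\omega))$, and reads off $\Gamma(\omega)$. Since $\log N=\mathcal O(\log^5S)$, it has the size in (\ref{eq:speed}), and its first and last stages have depth $(\log S)^{\mathcal O(1)}$.

In case (a), choose $T^2\le\kappa\le4T^2$ and let $\epsilon$ be given by (\ref{eq:eps}). Then $\log(1/\epsilon)=\mathcal O(\log S)$, and the method has depth $T^{1-2\delta}(\log S)^{\mathcal O(1)}$. The output is read off by Theorem~\ref{thm:main}(iii). This gives (\ref{eq:speed}) with $\eta=2\delta$.

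In case (b), let $\kappa$ be the least power of $4$ that is at least $\max\{64,T^{1/(2p)}\}$. Then $\kappa\le64T^{1/(2p)}\le4T^2$. By (\ref{eq:eps}),
\[
\kappa^p+\kappa^{1/2-\delta}\log(1/\epsilon)=\mathcal O\big(T^{1/2}+T^{1-\delta/(2p)}+T^{1/4}\log T\big),
\]
which gives (\ref{eq:speed}) with $\eta=\delta/(2p)$.

In case (c), choose $\kappa$ and $\epsilon$ as in case (a). Then $\epsilon\ge\exp(-8)/(128\sqrt\kappa)\ge2^{-19}\kappa^{-1/2}\ge(\kappa n)^{-1/2}$, so the condition in (c) holds by Theorem~\ref{thm:main}(ii). By Theorem~\ref{thm:main}(i), the correct label of any index in $\cJ_0\cup\cJ_1$ determines $\Gamma(\omega)$. There are at least $0.99n$ such indices and at most $0.49n$ wrong labels. A majority vote thus gives $\Gamma(\omega)$, and (\ref{eq:speed}) holds with $\eta=2\delta$.

The logarithm of the size in (\ref{eq:speed}) is again $(\log S)^{\mathcal O(1)}$. Hence, for each fixed $j$, applying (\ref{eq:speed}) $j$ times gives an equivalent circuit of size quasi-polynomial in $S$ and depth $D^{(1-\eta)^j}(\log S)^{\mathcal O(1)}$. The language in Assumption~\ref{ass1} belongs to $\mathsf P$, and so has circuits with $D\le S=\mathcal O(L^a)$ for some constant $a$. Choosing $j$ with $a(1-\eta)^j<\delta_0$ contradicts the assumption.
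\end{proof}

All three tasks are accomplished with $\delta=0$ and a suitable $p$ by Lemma~\ref{lem:upper}. For (c), take $\epsilon=1/(3\kappa n)$ and label $i$ as active if $x_i<\lambda_i$. The exponent $1/2$ is therefore exact in each case. Part (b) excludes a method that identifies the active set within $\kappa^{\mathcal O(1)}$ iterations and converges rapidly thereafter.

To relate the theorem to iterative methods, consider a method that rounds its iterates to $N^{\mathcal O(1)}$ bits. Suppose that each iteration consists of a bounded number of stages, and that each stage performs $N^{\mathcal O(1)}$ operations from Lemma~\ref{lem:nc} in parallel. This allows full and reduced Newton systems, explicit inverses, maximum step lengths and threshold rules for the active set. It includes the interior-point methods of \cite{EF21}, and any polynomial number of them run side by side. Each iteration has depth $(\log N)^{\mathcal O(1)}$, so Theorem~\ref{thm:lower} holds for such methods with the number of iterations in place of the depth.

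Note also that $H$ does not depend on $\omega$ in Theorem~\ref{thm:main}. The proof thus remains valid if the method is given, free of charge, any quasi-polynomial amount of information about $H$, such as preconditioners or precomputed factorizations.

\section{Conclusions}\label{sec:conc}
We have shown that a bound-constrained quadratic problem of quasi-polynomial dimension and condition number $\kappa$ can carry out any computation of depth $\sqrt\kappa$, up to polylogarithmic factors. Under Assumption~\ref{ass1}, direct solvers and parallel computation therefore cannot improve the worst-case exponent of $\kappa$ attained by first-order methods, as long as the dependence on the dimension is polylogarithmic. One reduced system gives the solution once the active set is known, so the difficulty lies in estimating this set. The results concern successive steps in the worst case. They do not bound the total arithmetic cost, nor do they contradict the good behavior of active-set heuristics on structured problems.

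It is not known to us whether the dimension in Theorem~\ref{thm:main} can be made polynomial in $S$. This would give the same encoding when $\kappa$ is a small power of $n$.

\appendix
\section*{Appendix}
\setcounter{section}{1}
\setcounter{subsection}{0}
\subsection{The general case}\label{app:gen}
Consider the constraints $l\le x\le u$, translated so that $l\le0\le u$, and let $\Pi$ be the projection onto this box. Lemma~\ref{lem:upper} holds with $|z|$ replaced by the nonexpansive map $2\Pi(z)-z$, with $x^*=\Pi(z^*)$ and with $\lambda^*=\sigma(\Pi(z^*)-z^*)$ denoting the gradient at $x^*$.

The lower bounds hold already for the box $0\le x\le e$. Indeed, (\ref{eq:kkt}) gives $x^{*T}Hx^*=-c^Tx^*$, and hence $\|x^*\|\le\kappa\|c\|\le14\kappa T$ for the problems in Theorem~\ref{thm:main}. Multiply $c$ by $1/(16\kappa T)$. This preserves properties (i)--(iv) and gives $x^*<e$. The upper bounds may then be added without changing the solution, and they are all inactive.

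\end{document}
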